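# Universal Optimization with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** A universal objective function is a weighted sum of the sorted costs of a solution. For non-negative weights it is minimized by an efficient solution, that is, one whose sorted cost vector is not dominated. In the worst case there are exponentially many of these. We prove that for *every* family of subsets of an $m$-element set, with independent, identically distributed (i.i.d.) continuous costs, their expected number is $\exp(O(\sqrt{m\log m}))$. For independent costs in $[0,1]$ with densities at most $\phi\le m$, the bound is $\exp(O(\sqrt{\phi m\ln(\mathrm{e}m/\phi)}))$, and it holds for every fixed moment. Path problems attain $\exp(\Omega(\sqrt{\phi m}))$, so the exponent is optimal up to the square root of a logarithm. As a consequence, the universal shortest path problem with non-negative weights and non-negative i.i.d. continuous costs can be solved exactly in expected time $\exp(O(\sqrt n\log n))$ on every simple digraph with $n$ nodes. We also show that it remains NP-hard, under randomized reductions, for i.i.d. uniform costs and positive non-increasing weights on acyclic digraphs with parallel edges.

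## 1 Introduction

Many objectives in combinatorial optimization depend only on the sorted costs of the chosen elements. Turner and Hamacher [15] collect them in the universal combinatorial optimization problem (Univ-COP), in which the $i$th-largest cost is multiplied by a weight $\lambda_i$. Sum, bottleneck, $k$-sum, $k$-max and trimmed-mean objectives are special cases. Their main subject is the universal shortest path problem (Univ-SPP).

If all weights are non-negative, a solution can be discarded as soon as another one has a componentwise smaller sorted cost vector. This suggests a single method for all such objectives: list the non-dominated solutions and select the best. Example 4 of [15] shows that the list can be exponentially long. The costs in that example are finely tuned, however. We ask how long the list can be when the combinatorial structure is arbitrary and the costs are random.

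Earlier positive results restrict the weights or the costs, or settle for approximation. Turner [14] treats several special weight patterns. Schäfer et al. [12] bound the number of non-dominated path vectors polynomially when there is a fixed number of cost values (see also Klamroth et al. [5]). Approximation algorithms for symmetric norms are discussed by Chen et al. [3].

For a *fixed* number of linear objectives with independent random coefficients, the expected number of Pareto optima is polynomial. This was established by Beier and Vöcking [1] and Röglin and Teng [11], and improved by Moitra and O'Donnell [9] and Brunsch and Röglin [2]. Their results do not apply here, because dominance of sorted vectors involves $m$ linear objectives, one for each cost threshold, all determined by the same $m$ random numbers. We know of no previous subexponential bound in this setting.

In Section 2 we define efficient solutions and two models of random costs. Section 3 contains the main result: for every combinatorial problem with i.i.d. continuous costs, the expected number of efficient solutions is at most $\exp(m^{1/2+o(1)})$. We also give versions for bounded densities, higher moments and small solutions. Section 4 shows that the exponent $1/2$ is attained by paths and derives exact algorithms for Univ-SPP. In Section 5 we prove hardness for i.i.d. uniform costs. Under randomized reductions, this also answers the question in [15] whether Univ-SPP stays hard for acyclic digraphs or non-negative weights. Section 6 summarizes the results and the remaining gaps.

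## 2 Universal Combinatorial Optimization with Random Costs

A combinatorial optimization problem consists of a ground set $E$ with $m\ge3$ elements, a family $F\subseteq2^E$ of feasible solutions, and costs $c:E\to\mathbb R$. We make no assumption on $F$.

**Definition 1.** The **sorted cost vector** of $S\subseteq E$ is $c_\ge(S)=(c_{(1)}(S),\dots,c_{(|S|)}(S))$, where $c_{(i)}(S)$ is the $i$th-largest cost in $S$. Its **universal cost** for $\lambda\in\mathbb R^m$ is
$$f_\lambda(S)=\sum_{i=1}^{|S|}\lambda_i\,c_{(i)}(S).$$

Minimizing $f_\lambda$ over the $(s,t)$-paths of a digraph with non-negative costs is the problem Univ-SPP($|E|$) of [15]. In the sequential version Univ-SPP($1,\dots,n-1$), paths with $l$ edges have their own weight vector $\lambda^l$.

Our upper bounds allow one further objective $r:F\to\mathbb R$. It is arbitrary, but fixed before the costs are drawn. In Sections 4 and 5 we take $r=0$.

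**Definition 2.** A **competitor** of $S\in F$ is a solution $T\ne S$ with $|T|=|S|$ and $r(T)\le r(S)$. The solution $S$ is **efficient** if no competitor $T$ satisfies $c_\ge(T)\le c_\ge(S)$ componentwise. The number of efficient solutions is denoted by $Z$.

Comparing solutions of different sizes as well could only reduce this number. Write
$$N_S(\tau)=|\{e\in S:c(e)>\tau\}|.$$
For $|T|=|S|$ we have
$$c_\ge(T)\le c_\ge(S)\iff N_T(\tau)\le N_S(\tau)\ \text{ for all }\tau\in\mathbb R.\tag{1}$$
In particular, efficiency depends only on the order of the costs.

**Definition 3.** The costs are **i.i.d.** if they are independent with a common continuous distribution. For $1\le\phi\le m$, they are **$\phi$-smooth** if they are independent and each has a density on $[0,1]$ bounded by $\phi$. These densities may differ from element to element.

The second model is the usual one in smoothed analysis [1, 11]. In both models the costs are almost surely distinct, so different solutions have different sorted cost vectors.

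**Example 1.** Let $F=2^E$, let $r(S)=\sum_{e\in S}r_e$ with distinct numbers $r_e$, and let the costs be i.i.d. Order the points $(c(e),r_e)$ componentwise. An exchange of two elements shows that every efficient set is a down-set. Conversely, for a down-set $S$ there is a strictly increasing function $g$ such that $r_e+g(c(e))$ is negative on $S$ and positive elsewhere. Hence $S$ is efficient.

Down-sets correspond to antichains, and $k$ given elements form an antichain with probability $1/k!$. Therefore
$$\mathbb E Z=\sum_{k=0}^m\binom mk\frac1{k!}=\exp\big((2+o(1))\sqrt m\big).$$
This is the expected number of increasing subsequences of a random permutation, studied by Lifschitz and Pittel [6]. We show next that no family behaves much worse.

## 3 The Number of Efficient Solutions

The starting point is to change the costs slightly in favour of an efficient solution. A shift of this kind is used in Ta-Shma's proof [13] of the isolation lemma of Mulmuley et al. [10], where there is one linear objective. Here the shift allows us to identify the solution from a coarse histogram of its costs.

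**Definition 4.** For $\rho\ge0$, a solution $S$ is **$\rho$-stable** if, for every competitor $T$, the inequality $N_T>N_S$ holds throughout some closed interval of length $2\rho$.

By (1), $0$-stable means efficient.

**Lemma 1.** *Let $S$ be efficient for $c$ and let $\rho\ge0$. If $c'(e)\le c(e)-\rho$ for $e\in S$ and $c'(e)\ge c(e)+\rho$ for $e\notin S$, then $S$ is $\rho$-stable for $c'$.*

*Proof.* Let $T$ be a competitor. By (1), there is a $\tau$ with $N_{T\setminus S}(\tau)>N_{S\setminus T}(\tau)$. Denote the counting functions for $c'$ by $N'$. Whenever $|\tau'-\tau|\le\rho$,
$$N'_{T\setminus S}(\tau')\ge N_{T\setminus S}(\tau)>N_{S\setminus T}(\tau)\ge N'_{S\setminus T}(\tau').$$
Adding $N'_{S\cap T}(\tau')$ proves the claim. □

**Lemma 2.** *Let $\rho>0$. Suppose that all solutions have at most $\ell$ elements and all costs lie in an interval of length $D$. Then at most $\binom{\ell+K}{K}$ solutions are $\rho$-stable, where $K=\lceil D/(2\rho)\rceil+1$.*

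*Proof.* The costs meet at most $K$ of the cells $(2\rho i,2\rho(i+1)]$, $i\in\mathbb Z$. Record for each solution how many of its costs lie in each cell. There are at most $\binom{\ell+K}{K}$ records.

Suppose that $S\ne T$ have the same record, and say $r(T)\le r(S)$. Then $T$ is a competitor of $S$, and $N_T=N_S$ at all multiples of $2\rho$. Every closed interval of length $2\rho$ contains such a multiple, so $S$ is not $\rho$-stable. □

For $1\le u\le v$ we put
$$\Psi(u,v)=\sqrt{uv\ln(\mathrm{e}v/u)}.$$
One shift suffices to bound $\mathbb EZ$. Our algorithms also need the second moment, which we obtain by repeating the shift with growing step length.

**Theorem 1.** *For every family $F$, every objective $r$, every integer $q\ge1$ and $\phi$-smooth costs,*
$$\mathbb E Z^q\le\exp\big(O_q(\Psi(\phi,m))\big).$$
*The implied constant depends only on $q$. In particular, $\mathbb EZ^q\le\exp(O_q(\sqrt{m\log m}))$ for i.i.d. costs.*

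*Proof.* Let $h_e$ be the quantile function of $c(e)$ on $(0,1)$. Extend it by $h_e(x)=x/\phi$ for $x\le0$ and $h_e(x)=1+(x-1)/\phi$ for $x\ge1$. The density bound gives
$$h_e(x+y)\ge h_e(x)+y/\phi\qquad(x\in\mathbb R,\ y\ge0).\tag{2}$$
For $x\in\mathbb R^E$ let $c_x(e)=h_e(x_e)$. If $x$ is uniform on $[0,1]^E$, then $c_x$ has the given distribution.

Let $\sigma_S\in\mathbb R^E$ equal $-1$ on $S$ and $+1$ elsewhere. For $a\ge0$ define
$$Z_a(x)=|\{S\in F: S\text{ is efficient for }c_{x+a\sigma_S}\}|.$$
Thus $Z_0=Z$. Lemma 1 with $\rho=0$ shows that
$$\|x'-x\|_\infty\le d\ \Longrightarrow\ Z_{a+d}(x')\ge Z_a(x).\tag{3}$$

Fix $z>0$ and $0<\delta\le2^{-q-1}$. For $j=0,\dots,q+1$ set
$$a_j=(2^j-1)\delta,\qquad Q_j=[-a_j,1+a_j]^E,\qquad A_j=\{x\in Q_j:Z_{a_j}(x)\ge z\}.$$
Note that $a_{j+1}=2a_j+\delta$. On each $Q_j$ all costs lie in $[-1,2]$. By Lemma 2, at any point of $Q_j$ the number of $(\delta/\phi)$-stable solutions is at most
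$$\Pi=\binom{m+K}{K},\qquad K=\left\lceil\frac{3\phi}{2\delta}\right\rceil+1.$$

For $j\le q$, let $A_{j,S}$ consist of those $x\in A_j$ for which $S$ is efficient for $c_{x+a_j\sigma_S}$. Consider its translate
$$A'_{j,S}=A_{j,S}+(a_j+\delta)\sigma_S.$$
This translate lies in $Q_{j+1}$, and by (3) it lies in $A_{j+1}$. By (2) and Lemma 1, $S$ is $(\delta/\phi)$-stable at each of its points. So every point of $A_{j+1}$ belongs to at most $\Pi$ translates, and
$$z\operatorname{vol}(A_j)\le\sum_{S\in F}\operatorname{vol}(A_{j,S})=\sum_{S\in F}\operatorname{vol}(A'_{j,S})\le\Pi\operatorname{vol}(A_{j+1}).\tag{4}$$

We have $\operatorname{vol}(Q_{q+1})\le V:=\exp(2^{q+2}\delta m)$. Applying (4) for $j=0,\dots,q$ gives
$$\Pr(Z\ge z)\le V(\Pi/z)^{q+1}.\tag{5}$$
Consequently,
$$\mathbb EZ^q\le\Pi^q+\int_\Pi^\infty qz^{q-1}V(\Pi/z)^{q+1}\,dz=(1+qV)\Pi^q.\tag{6}$$

Put $L=\ln(\mathrm{e}m/\phi)$ and choose $\delta=2^{-q-1}\sqrt{\phi L/m}$. This is admissible because $L\le m/\phi$. Then $\ln V=2\Psi(\phi,m)$ and $\phi\le K=O_q(\sqrt{\phi m/L})$. Hence
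$$\ln\Pi\le K\ln\big(\mathrm{e}(m+K)/K\big)\le2KL=O_q(\Psi(\phi,m)),$$
and (6) proves the bound.

Finally, i.i.d. costs induce the same random order as independent uniform costs, which are $1$-smooth. □

In dense graphs a path contains only a small part of the ground set. For i.i.d. costs the bound can be expressed in terms of the solution size.

**Theorem 2.** *Suppose that the costs are i.i.d. and that every solution has at most $\ell$ elements, where $\ell\ge\ln m$ is an integer. Then, for every objective $r$ and every integer $q\ge1$,*
$$\mathbb EZ^q\le\exp\big(O_q(\Psi(\ln m,\ell))\big).$$
*For fixed $q$ and $\ell=O(\log m)$, this bound is polynomial in $m$.*

*Proof.* We may take the costs uniform on $[0,1]$. Condition on the set $Y=\{e:c(e)<1/m\}$ and put $E'=E\setminus Y$. For $I\subseteq Y$ consider the family
$$F_I=\{S\setminus Y:S\in F,\ S\cap Y=I\}$$
with the objective inherited from $r$. Let $Z^I$ count its efficient solutions. Common elements cancel in (1), so $Z\le\sum_IZ^I$ and
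$$Z^q\le2^{(q-1)|Y|}\sum_{I\subseteq Y}(Z^I)^q.$$
Since $\mathbb E\,2^{q|Y|}\le\exp(2^q)$, it suffices to bound the conditional $q$th moment of $Z^I$ uniformly in $Y$ and $I$.

Use the logarithms $x_e=\ln c(e)$, $e\in E'$, as costs. This does not affect efficiency. Let $\mu$ be the probability measure on $(-\infty,0]^{E'}$ with density $\exp(\sum_ex_e)$. The distribution of $x$ is $\mu$ conditioned on $[-\ln m,0]^{E'}$. This set has measure at least $(1-1/m)^m\ge1/4$.

Define $a_j$, $Z_a$, $A_j$ and $A_{j,S}$ for the family $F_I$ as in the preceding proof, now with $h_e(x)=x$ and
$$Q_j=[-\ln m-2a_j,\,0]^{E'}.$$
Translate $A_{j,S}$ by $-2(a_j+\delta)\mathbf 1_S$, where $\mathbf 1_S$ is the incidence vector of $S$. This differs from the earlier translation by a constant in all coordinates, which changes neither $Z_a$ nor stability. Thus the translate lies in $A_{j+1}$, and $S$ is $\delta$-stable on it.

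The costs lie in an interval of length $\ln m+2\le3\ln m$. By Lemma 2, each point is covered by at most
$$\Pi=\binom{\ell+K}{K},\qquad K=\left\lceil\frac{3\ln m}{2\delta}\right\rceil+1,$$
translates. The translation multiplies $\mu$ by $\exp(-2^{j+1}\delta|S|)$. In place of (4) we therefore obtain
$$z\,\mu(A_j)\le\exp(2^{j+1}\delta\ell)\,\Pi\,\mu(A_{j+1}).$$

Hence (5) and (6) hold for $Z^I$ with $V=4\exp(2^{q+2}\delta\ell)$. Choosing $\delta$ as before, with $(\ln m,\ell)$ in place of $(\phi,m)$, completes the proof. □

## 4 Universal Shortest Paths with Random Costs

Let $D_b$ be the series composition of $b$ blocks, each consisting of two parallel branches with two edges per branch. It has $m=4b$ edges, and all its $(s,t)$-paths have the same length. This is the digraph of Example 4 in [15]. With random costs it nearly attains the bound of Theorem 1.

**Theorem 3.** *For the $(s,t)$-paths of $D_b$ with i.i.d. costs, $\mathbb E\log_2Z\ge\sqrt b/200$. For every $1\le\phi\le m$ there are $\phi$-smooth costs on $D_b$ with*
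$$\log_2\mathbb EZ\ge\mathbb E\log_2Z\ge\sqrt{\phi m}/1200.$$

*Proof.* Take uniform costs and put $\eta=1/(100\sqrt b)$. Let the branches of block $i$ have costs $u_i,v_i$ and $u'_i,v'_i$, and let $d_i=u_i+v_i-u'_i-v'_i$. Call the block *close* if $|d_i|<\eta$. Call it *good* if it is close and no other edge of any close block, including block $i$, has cost within $2\eta$ of $u_i$.

The density of $d_i$ is $\frac23-x^2+\frac12|x|^3$ for $|x|\le1$. Thus a block is close with probability $p\ge\eta$.

Fix an edge other than that of $u_i$. The probability that its cost is within $2\eta$ of $u_i$ and its block is close is at most $4\eta\cdot2\eta$. To see this, expose last an edge of that block which is different from these two edges. For an edge outside block $i$, the same estimate holds conditionally on all costs of block $i$. Therefore
$$\Pr(\text{block }i\text{ is good})\ge p(1-32b\eta^2)-24\eta^2\ge\eta/2.$$
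The number $X$ of good blocks satisfies $\mathbb EX\ge\sqrt b/200$.

In every good block replace $u_i$ by $u_i-d_i$. Each cost moves by less than $\eta$, so the order among the edges of good blocks is preserved. Hence some strictly increasing $g:\mathbb R\to\mathbb R$ maps their old costs to their new ones. Under the costs $g\circ c$, the two branches of every good block have equal sums. At least $2^X$ paths therefore minimize $\sum_{e\in P}g(c(e))$. They are all efficient, because $g$ is strictly increasing and the costs are distinct. This proves the first claim.

For the second claim, divide the blocks into $k=\min\{\lfloor\phi\rfloor,b\}\ge\phi/4$ groups of at least $b/(2k)$ blocks each. Draw the costs of group $j$ uniformly from $[(j-1)/k,j/k]$. Every group occupies fixed positions in the sorted cost vector, so the numbers of efficient choices in the groups multiply. It follows that
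$$\mathbb E\log_2Z\ge\frac{k}{200}\sqrt{\frac b{2k}}\ge\frac{\sqrt{\phi m}}{1200}.$$
The remaining inequality is Jensen's. □

We turn to algorithms. Comparisons and arithmetic operations have unit cost, and digraphs have no isolated nodes. The digraph is fixed before the costs are drawn, whereas the weights may depend on the costs.

Subpaths of a universal shortest path need not be optimal [15, Example 3]. Dominance, on the other hand, is preserved when an edge is appended. We can therefore use the familiar labelling approach (see Martins [7] and Schäfer et al. [12]). What is new is its running time.

**Theorem 4.** *On every digraph with $n$ nodes and $m$ edges, Univ-SPP($|E|$) with weights $\lambda\ge0$ can be solved exactly in expected time*

*a) $\exp(O(\Psi(\phi,m)))$ for $\phi$-smooth costs;*

*b) $\exp(O(\sqrt n\log n))$ for non-negative i.i.d. costs, if the digraph is simple;*

*c) $m^{O(1)}$ for non-negative i.i.d. costs, if only paths with $O(\log m)$ edges are feasible.*

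*Within these bounds one obtains a single list containing an optimal path for every $\lambda\ge0$.*

*Proof.* Almost surely the costs are positive and distinct. Write $P'\preceq P$ if $N_{P'}(\tau)\le N_P(\tau)$ for all $\tau\ge0$. This is the componentwise order on sorted cost vectors padded with zeros. It implies $f_\lambda(P')\le f_\lambda(P)$.

Let $\mathcal L_v^h$ be the set of $\preceq$-minimal $(s,v)$-paths with at most $h$ edges. Suppose that $P+e\in\mathcal L_v^h$, where $e=(u,v)$. We claim that $P\in\mathcal L_u^{h-1}$. Otherwise, some $(s,u)$-path $P'$ with at most $h-1$ edges is strictly smaller than $P$. The walk $P'+e$ then contains an $(s,v)$-path strictly smaller than $P+e$, a contradiction.

The lists for $h=0$ and for $v=s$ are trivial. We compute any other list $\mathcal L_v^h$ by extending the paths in the lists $\mathcal L_u^{h-1}$, deleting extensions that repeat a node, and comparing the remaining ones pairwise. The total time is
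$$m^{O(1)}\sum_{v,h}\big(1+|\mathcal L_v^h|^2\big).$$

Each list consists of efficient solutions of a family that does not depend on the costs. Theorem 1 with $q=2$ gives a). Theorem 2 with $q=2$ gives b) for $\ell=n$, using $m\le n^2$, and c) for $\ell=O(\log m)$. □

Parts a) and b) of Theorem 4 and the lower bound of Theorem 3 determine the logarithm of the time needed to list all non-dominated paths, up to logarithmic factors.

On acyclic digraphs we can also treat the sequential version and negative weights. A **sign block** of a weight vector is a sequence of consecutive entries that are all non-negative or all non-positive.

**Theorem 5.** *Let the digraph be acyclic, let the costs be i.i.d., and let $p\ge1$ be given. If every weight vector can be divided into at most $p$ sign blocks, then Univ-SPP($1,\dots,n-1$) can be solved exactly in expected time $\exp(O(\sqrt{pm\log m}))$. The same holds for Univ-SPP($|E|$).*

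*Proof.* The second problem is a special case of the first. If $p>m/\ln m$, we enumerate all paths. So assume $p\le m/\ln m$.

Sort the edges by decreasing cost. Try every division of this order into $p$ consecutive, possibly empty segments $E_1,\dots,E_p$, together with every choice of segments to be reversed. Let $\tilde c$ be auxiliary costs realizing the resulting order. There are $m^{O(p)}$ trials.

In each trial, for every node $v$ and vector $(n_1,\dots,n_p)$, consider the family of $(s,v)$-paths with exactly $n_i$ edges in $E_i$ for all $i$. We list its efficient members with respect to $\tilde c$. Since the digraph is acyclic, a prefix of an efficient path is efficient in its own family. The lists can thus be built in topological order by extension and pairwise comparison. We output the best listed $(s,t)$-path.

Let $P^*$ be optimal. In some trial, the sets $P^*\cap E_i$ occupy precisely the sign blocks of its weight vector, and the segments of the non-positive blocks are reversed. The list with the same counts as $P^*$ contains a path $P$ with $\tilde c_\ge(P)\le\tilde c_\ge(P^*)$. The true sorted costs of $P$ are at most those of $P^*$ in the non-negative blocks and at least those of $P^*$ in the other blocks. Hence $P$ is optimal.

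For the running time, fix the segment sizes and reversals, and condition on the sets $E_i$. All families are then fixed, and the orders within the segments are independent and uniform. Thus $\tilde c$ induces the same random order as independent costs that are uniform on $p$ consecutive intervals of length $1/p$. Theorem 1 applies with $\phi=p$ and $q=2$. The expected time is $m^{O(p)}\exp(O(\Psi(p,m)))$, and $p\ln m\le\sqrt{pm\ln m}$. □

## 5 Hardness for Random Costs

Theorem 3 leaves open whether a single universal shortest path can be found in expected polynomial time without listing all efficient paths. The next result shows that this is unlikely, even if the weights are fixed before the costs are drawn. We use the NP-hard maximum cut problem [4].

**Theorem 6.** *From an undirected graph $H$ one can construct in polynomial time an acyclic series-parallel digraph, with parallel edges, and non-increasing weights $\lambda_i\in[1,2]$ with the following property. If the costs are independent and uniform on $[0,1]$, then with probability at least $0.9$ a maximum cut of $H$ can be read off from every optimal path of Univ-SPP($|E|$).*

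*Proof.* Let $H$ have edges $0,\dots,M-1$ and no isolated nodes. Write $y_+=\max\{y,0\}$ and put
$$w=\frac1{16M+2},\qquad\kappa=\frac{2w^3}3,\qquad\gamma=\frac{4\kappa}{(32M)^2},\qquad\eta=\frac\gamma{20}.$$
Let $\theta_k=(2k+2)w$ for $0\le k<8M$. We also use an integer $R$ and a multiple $B$ of $1/w$, both chosen below.

*Construction.* A *link with threshold $\theta$*, where $\theta$ is a multiple of $w$ in $(0,1)$, consists of a direct edge in parallel with a bypass. The bypass is a series of $\theta B$ bundles, each containing $B-1$ parallel edges. The cheapest route through it has expected cost $\theta$ and variance at most $1/B$.

Let $C_0=\{0,3,5,6\}$ and $C_1=\{1,2,4,7\}$. This is Prouhet's partition: every polynomial of degree at most two has the same sum over both sets.

For each node $v$ of $H$ and each value $x_v\in\{0,1\}$ we build a *route*, which is a series of links. Orient $H$ arbitrarily. For edge $j=(u,v)$, the route of $u$ *marks* the indices in $8j+C_{x_u}$, and the route of $v$ marks those in $8j+C_{1-x_v}$. For each $k\in\{8j,\dots,8j+7\}$, each of these routes receives

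- $R$ links with threshold $\theta_k-w$ and $R$ links with threshold $\theta_k+w$, if it marks $k$;
- $2R$ links with threshold $\theta_k$, otherwise.

Place the two routes of each node in parallel, and join these pairs in series. Every $(s,t)$-path selects an assignment $x$ and traverses $J=32MR$ links. There are $2J$ links in total. The weights are
$$\lambda_i=1+\eta(1-i/J)_+.$$

*Simplifying the objective.* Since the weights are positive, we need only consider paths that use the cheapest edge of each bundle they enter. For such a path $P$, let $y_i$ be the cost of the direct edge in its $i$th link if that edge is used, and let $y_i=0$ otherwise. Define
$$\tilde f(P)=\sum_{i=1}^Jy_i+\sum_{\text{bypassed links}}\theta+\frac\eta J\sum_{i<i'}\max\{y_i,y_{i'}\}.\tag{7}$$
The last term equals $\eta\sum_{i=1}^J(1-i/J)y_{(i)}$.

Let $P_x$ follow the routes of $x$ and use a direct edge exactly when its cost is at most the threshold of its link. Consider the following events.

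1. At most $5\eta J$ direct edges have cost within $\eta$ of their threshold.
2. $|\tilde f(P_x)-\mathbb E\tilde f(P_x)|\le\eta^2J$ for all $x$.
3. The absolute deviations of the cheapest bypass costs from their thresholds sum to at most $1$.
4. Every bundle has an edge of cost at most $1/J$.

By Hoeffding's inequality, event 1 fails with probability at most $\exp(-\eta^2J)$. The value $\tilde f(P_x)$ depends on $J$ independent costs, each of which can change it by at most $2$. There are at most $4^M$ assignments, so by the bounded differences inequality [8], event 2 fails with probability at most $2\cdot4^M\exp(-\eta^4J/2)$. By Markov's inequality and a union bound, events 3 and 4 fail with probabilities at most $2J/\sqrt B$ and $2JB(1-1/J)^{B-1}$.

Choose first $R$ and then $B$ polynomially large in $M$, so that $\eta^2J\ge3$ and all four events hold together with probability at least $0.9$. Assume that they hold.

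By event 4, $y_{(i)}\le c_{(i)}(P)\le y_{(i)}+1/J$ for $i\le J$. Together with event 3, this gives $|f_\lambda(P)-\tilde f(P)|\le2$.

Departing from $P_x$ in one link raises the first two sums of (7) by $|c(e)-\theta|$ in total, where $e$ is the direct edge. It changes the last term by at most $\eta$. By event 1, every path with assignment $x$ therefore satisfies $\tilde f(P)\ge\tilde f(P_x)-5\eta^2J$. If $f^*(x)$ is the least universal cost of such a path, event 2 yields
$$|f^*(x)-\mathbb E\tilde f(P_x)|\le6\eta^2J+2.\tag{8}$$

*The expected value.* On $P_x$, a link with threshold $\theta$ contributes $\theta-\theta^2/2$ in expectation to the first two sums of (7). Each mark changes the total by $-Rw^2$, and there are always $8M$ marks. So this total does not depend on $x$.

For the same link, $\Pr(y_i>\tau)=(\theta-\tau)_+$ when $\tau\ge0$. Let $G_x(\tau)$ be the average of these probabilities over the $J$ links. By independence, the last term of (7) has expectation
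$$\eta J\int_0^1\Big(G_x(\tau)-\tfrac12G_x(\tau)^2\Big)\,d\tau\tag{9}$$
up to an error of at most $\eta/2$, which comes from the omitted pairs $i=i'$.

Let $n_k\in\{0,1,2\}$ be the number of marks on index $k$, and let $T_k(\tau)=(w-|\tau-\theta_k|)_+$. Then
$$32M\,G_x(\tau)=U(\tau)+\sum_kn_kT_k(\tau),\qquad U(\tau)=4\sum_k(\theta_k-\tau)_+.$$
The supports of the functions $T_k$ have disjoint interiors, and
$$\int T_k=w^2,\qquad\int T_k^2=\kappa,\qquad\int UT_k=\frac{2w^3}3+8w^3\sum_{k'>k}(k'-k).$$
The last expression is a quadratic polynomial in $k$. By the choice of $C_0$ and $C_1$, neither $\sum_kn_k\int T_k$ nor $\sum_kn_k\int UT_k$ depends on $x$.

Only $\sum_kn_k^2$ remains. The eight indices of an edge $(u,v)$ contribute $16$ to this sum if $x_u\ne x_v$, and $8$ otherwise. Thus (9) equals a constant minus $\eta\gamma J\operatorname{cut}(x)$, where $\operatorname{cut}(x)$ is the number of edges cut by $x$.

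Combining this with (8) and $\gamma=20\eta$, we find a constant $f_0$ such that
$$\big|f^*(x)-f_0+20\eta^2J\operatorname{cut}(x)\big|\le7\eta^2J\qquad\text{for all }x.$$
Hence every minimizer of $f^*$ is a maximum cut. □

A randomized machine can generate the binary digits of the costs as they are requested. Consequently, no algorithm that reads the costs digit by digit solves these instances in expected polynomial time, unless NP = RP. If 3-SAT has no randomized subexponential algorithm, then expected time $O(\exp(m^\alpha))$ is impossible for some $\alpha>0$.

## 6 Conclusions

For i.i.d. continuous costs, the largest possible expected number of efficient solutions on $m$ elements lies between $\exp(\Omega(\sqrt m))$ and $\exp(O(\sqrt{m\log m}))$. The upper bound holds for every combinatorial problem, even with an additional arbitrary objective. The lower bound holds for paths in series-parallel digraphs. As the density bound $\phi$ grows from $1$ to $m$, the exponent $\sqrt{\phi m}$ describes the transition to the exponential worst case, up to a factor $O(\sqrt{\ln(\mathrm{e}m/\phi)})$.

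For Univ-SPP with i.i.d. costs, these bounds give exact algorithms with subexponential expected running time. They cover non-negative weights and costs on general digraphs, and weights with few sign changes on acyclic digraphs.

Three gaps remain. We do not know whether the logarithm in Theorem 1 is necessary. The exponent $\alpha$ obtained from Theorem 6 is smaller than $1/2$, so finding one optimal path may be faster than listing all efficient ones. Finally, our algorithms rely on dynamic programming. For problems such as the universal assignment problem, Theorems 1 and 2 bound the number of efficient solutions but do not provide a way to list them equally fast.
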